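\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage[round]{natbib}
\usepackage{hyperref}

\declaretheorem[name=Theorem]{theorem}
\declaretheorem[name=Proposition]{proposition}
\declaretheorem[name=Remark]{remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\TV}{D_{\rm TV}}
\newcommand{\pref}{p_{\rm ref}}
\newcommand{\psmall}{p_{\rm small}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{One Covariance per Step: A Short Convergence Proof\\ for Energy-Guided Test-Time Scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Energy-Guided Test-Time Scaling (ETS) approximates the optimal policy of KL-regularized Reinforcement Learning (RL) without training. At each of $I$ guidance steps it selects one of $M$ candidates, using weights estimated from $K$ rollouts each. The main theorem of \citet{li2026} gives an explicit total variation bound of order $\widetilde{\cO}(I/\sqrt M+I/\sqrt K)$. We give a short, self-contained proof of this theorem with its stated constants. The sampling error is exactly a sum of $I$ expected covariances, and Cauchy--Schwarz bounds each of them. The resulting bound is stronger than the original: it is $\cO(I/\sqrt M)$ for every $K\ge1$, with no logarithmic factor. The argument also closes a gap in the original proof.
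\end{abstract}

\section{Introduction}
RL alignment of a language model seeks a policy that earns high reward while staying near a reference model. Under a KL penalty, the optimum is an exponential tilt of the reference distribution \citep{rafailov2023}. ETS \citep{li2026} samples approximately from this tilt during decoding. It repeatedly proposes continuations, scores them by Monte Carlo rollouts, and keeps one with probability proportional to its score. Its accelerated version, ETS-IS, takes the rollouts from a cheaper model and corrects them by importance sampling.

The main guarantee, Theorem~1 of \citet{li2026}, is obtained in several stages. The authors derive the transition kernel of the target, apply one concentration inequality to the rollouts and another to the candidates, and bound a random ratio on the event where both hold. An induction then accumulates the errors. Most of this work serves to control the denominator in the selection probability. We therefore ask: \emph{can the denominator be cancelled, so that it never has to be estimated?}

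Multiplying by the average weight does cancel it. As a result, the covariance between the average weight and the value of the selected candidate is an increment of a single function along the \emph{reference} chain. These increments telescope to the sampling error (Proposition~\ref{pro:identity}). What remains is to bound the variance of an average of independent bounded variables (Theorem~\ref{thm:main}).

The complete proof of the main theorem is in Appendices~\ref{app:identity} and~\ref{app:main}. It uses no concentration inequality and no transition kernel of the target, and it relies on no cited result. The same calculation also recovers the companion bound of \citet{li2026} for biased energy estimates (Proposition~\ref{pro:biased}).

\section{Related Work}
\paragraph{Test-Time Scaling (TTS).}
The proof of \citet{li2026} is the only earlier proof of their theorem that we know. Nearby results concern other samplers or other assumptions. \citet{rohatgi2025} study action-level sampling and backtracking with imperfect value functions. \citet{zhulu2026} analyze guided sampling under a Bellman error condition. \citet{golowich2026} bound the total variation error of sequential Monte Carlo in terms of coverage and $\chi^2$-divergences.

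\paragraph{Importance Resampling.}
One guidance step is an instance of sampling-importance-resampling. For a single step, \citet[Theorem~2.1]{agapiou2017} bound the bias at order $1/M$, and \citet[Lemma~1 and Theorem~1]{verdun2025} obtain a KL bound by a short Jensen argument. More recent single-step bounds appear in \citet[Theorem~2]{nguyen2026} and \citet[Appendix~F]{zhu2026stein}. To reach the ETS theorem from a single-step bound, one would still incorporate the rollout noise, identify the target kernels, chain the steps, and convert the local normalizers into the global one. Our identity replaces both the single-step bound and this reduction.

\paragraph{Origins of the Argument.}
The ingredients are classical. For one step, our covariance formula is the identity of \citet{hartley1954} for the bias of a ratio estimator. Replacing exact weights by unbiased estimates is the principle behind pseudo-marginal methods \citep{andrieu2009}, importance sampling squared \citep{tran2013}, and properly weighted nested samplers \citep{naesseth2015}. Telescoping the value function of one policy along the trajectories of another is the idea of the performance difference lemma \citep{kakade2002}. Our contribution is to observe that the Hartley--Ross covariances of ETS telescope exactly along the reference chain, and that this yields the full theorem.

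\section{Background}\label{sec:background}
\paragraph{Masked Language Modeling (MLM) Framework.}
We fix the query and omit it from the notation. In the MLM framework, which covers autoregressive and diffusion language models, decoding is a backward Markov chain on finite sets of partially masked sequences. Let $X_i$ be the state of the reference model at guidance time $t_i$, so that
\[
X_I\to X_{I-1}\to\cdots\to X_0 .
\]
Here $X_I$ is the fixed, fully masked sequence and $X_0$ is the response. Each state is understood to carry its level $i$. We write $\E_{\rm ref}$ for expectation over this chain and $\pref(x_0\mid x)$ for the law of its response when it starts at $x$.

\paragraph{RL Target.}
Let $r(x_0)\in[-D,D]$ be a fixed reward function, let $\lambda>0$, and put $a=e^{-D/\lambda}$ and $b=e^{D/\lambda}$. The target policy is
\begin{equation}
p(x_0)=\frac{\pref(x_0)\,e^{r(x_0)/\lambda}}{C},
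\qquad C=\E_{\rm ref}\big[e^{r(X_0)/\lambda}\big].
\end{equation}
The energy of a state $x$ is
\begin{equation}
\cE(x)=\sum_{x_0}\pref(x_0\mid x)\,e^{r(x_0)/\lambda}\in[a,b].
\end{equation}
By this definition and the Markov property,
\begin{equation}\label{eq:energy}
\cE(X_I)=C,\qquad \cE(X_0)=e^{r(X_0)/\lambda},\qquad
\E_{\rm ref}[\cE(X_{i-1})\mid X_i=x]=\cE(x).
\end{equation}

\paragraph{ETS Method.}
The sampler starts at $X_I$. From a state $x$ of level $i\ge1$, it performs the following guidance step with fresh randomness.
\begin{enumerate}
\item Draw candidates $Z_1,\dots,Z_M$ independently from the law of $X_{i-1}$ given $X_i=x$.
\item Compute a weight $W_m\ge0$ estimating $\cE(Z_m)$, for each $m$.
\item Select index $m$ with probability $W_m/\sum_jW_j$, and move to the selected candidate $Z^*$.
\end{enumerate}
If all weights vanish, any fixed selection rule may be used. We write $\E_x$, $\Var_x$ and $\Cov_x$ for moments over one such step, and set $\overline W=\frac1M\sum_mW_m$. The output after $I$ steps has law $q$, and its error is
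\[
\TV(q\parallel p)=\max_A|p(A)-q(A)|\le1,
\]
where $A$ ranges over sets of responses.

\section{Distance to the Target Distribution}
In this section we express the sampling error exactly, and then treat weights with a uniformly bounded estimation error.

\subsection{Covariance Identity}
For a set $A$ of responses, let $v(x)\in[0,1]$ be the probability that \emph{the sampler}, started at $x$, ends in $A$.

\begin{restatable}{proposition}{covidentity}\label{pro:identity}
Suppose that $\E_x[W_m\mid Z_m]=\cE(Z_m)$ for all $x$ and $m$. Then, for every $A$,
\begin{equation}\label{eq:identity}
p(A)-q(A)=\frac1C\sum_{i=1}^I\E_{\rm ref}\Big[\Cov_{X_i}\big(\overline W,\,v(Z^*)\big)\Big].
\end{equation}
\end{restatable}

The proof is in Appendix~\ref{app:identity}. The identity shows that the error is small whenever the \emph{average} weight fluctuates little, even if the individual weights are very noisy.

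\subsection{Sampling Error with Biased Weights}
The next result contains Proposition~3 of \citet{li2026}. It is not needed for the main theorem.

\begin{restatable}{proposition}{biasedweights}\label{pro:biased}
Suppose that $|W_m-\cE(Z_m)|\le\epsilon$ always holds. Then
\begin{equation}\label{eq:biased}
\TV(q\parallel p)\le\frac IC\left(2\epsilon+\frac{b-a}{4\sqrt M}\right).
\end{equation}
In particular, if $0<\epsilon\le2$ and $\epsilon+h<C$, then
\begin{equation}\label{eq:biased-original}
\TV(q\parallel p)\le I\,\frac{2\epsilon+h}{C-\epsilon-h}+I\epsilon,
\qquad\text{where}\quad h=\frac{b-a}{2}\sqrt{\frac2M\log\frac2\epsilon}.
\end{equation}
\end{restatable}

\begin{remark}\label{rem:gap}
The original proofs of this bound and of the main theorem take the mean energy of a candidate to be $C$ \citep[Lemma~2]{li2026}. Given the current state $x$, that mean is $\cE(x)$, which can be much smaller. The statewise estimate in their Lemma~1 can therefore fail, as Appendix~\ref{app:example} shows. Their final bounds nevertheless hold with the global constant $C$, which enters our proof as the energy of the initial state.
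\end{remark}

\section{Analysis of the Acceleration Method}
We now turn to ETS-IS \citep[Algorithm~2]{li2026}. Given the candidates, it draws independent rollouts $Y_{mk}\sim\psmall(\cdot\mid Z_m)$ for $m\le M$ and $k\le K$, and uses the weights
\begin{equation}\label{eq:weights}
W_m=\frac1K\sum_{k=1}^K\frac{\pref(Y_{mk}\mid Z_m)}{\psmall(Y_{mk}\mid Z_m)}\,e^{r(Y_{mk})/\lambda}.
\end{equation}
Unaccelerated ETS is the case $\psmall=\pref$, for which $L=1$ below.

\begin{restatable}{theorem}{maintheorem}\label{thm:main}
Suppose that $r\in[-D,D]$ and that $\pref(x_0\mid z)\le L\,\psmall(x_0\mid z)$ for all responses $x_0$ and states $z$. Put $a=e^{-D/\lambda}$ and $b=e^{D/\lambda}$. For all $I,M,K\ge1$, the output law $q$ of ETS-IS satisfies
\begin{equation}\label{eq:main}
\TV(q\parallel p)\le\frac{I}{4C\sqrt M}\left(b-a+\frac{Lb}{\sqrt K}\right).
\end{equation}
In particular, for every $\epsilon>0$ with $\epsilon+g<C$,
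\begin{equation}\label{eq:original}
\TV(q\parallel p)\le I\,\frac{2\epsilon+g}{C-\epsilon-g}+4I\exp\left(-\frac{2K\epsilon^2}{L^2b^2}\right),
\qquad\text{where}\quad g=\frac{b-a}{2}\sqrt{\frac{4K\epsilon^2}{ML^2b^2}}.
\end{equation}
\end{restatable}

Inequality \eqref{eq:original} is Theorem~1 of \citet{li2026}, where positivity of the denominator is implicit. Since $C\ge a$, inequality \eqref{eq:main} also gives
\[
\TV(q\parallel p)\le\frac{(1+L)\,e^{2D/\lambda}}{4}\cdot\frac{I}{\sqrt M},
\]
which implies their rate $\widetilde{\cO}(I/\sqrt M+I/\sqrt K)$.

\begin{remark}
By \eqref{eq:main}, the sampler converges as $M\to\infty$ even with one rollout per candidate. We do not claim that the exponent of $M$ is optimal; compare the single-step bound of \citet{agapiou2017}. As in the original theorem, the reward is a fixed function of the query and response, so a majority-vote reward recomputed from the sampled batch is outside the statement.
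\end{remark}

\section{Conclusion}
With unbiased weights, the error of ETS is a sum of one expected covariance per guidance step. A variance bound then proves the convergence theorem of \citet{li2026} with its original constants, and removes the error term that did not vanish with $M$.

\appendix
\section{Proofs}
Besides Cauchy--Schwarz, we use the fact that a random variable in an interval of length $d$ has variance at most $d^2/4$. This holds because the variable lies within $d/2$ of the midpoint.

\subsection{Proof of Covariance Identity}\label{app:identity}
\covidentity*
\begin{proof}
Let $F=\cE v$ and $\Delta(x)=\E_x[F(Z_1)]-F(x)$. We have $v(X_I)=q(A)$, and $v=\mathbf 1_A$ on responses. So \eqref{eq:energy} gives $F(X_I)=Cq(A)$ and $\E_{\rm ref}[F(X_0)]=Cp(A)$. Since $Z_1$ is one step of the reference chain,
\begin{equation}\label{eq:telescope}
\sum_{i=1}^I\E_{\rm ref}[\Delta(X_i)]
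=\sum_{i=1}^I\E_{\rm ref}[F(X_{i-1})-F(X_i)]
=C\big(p(A)-q(A)\big).
\end{equation}
Given the candidates and weights, $\overline W$ times the probability of selecting index $m$ equals $W_m/M$, even when all weights vanish. Hence, for every function $f$,
\begin{equation}\label{eq:cancel}
\E_x\big[\overline Wf(Z^*)\big]=\frac1M\sum_{m=1}^M\E_x[W_mf(Z_m)].
\end{equation}
By unbiasedness, the choice $f=v$ gives $\E_x[\overline Wv(Z^*)]=\E_x[F(Z_1)]$, and the choice $f=1$ gives $\E_x[\overline W]=\E_x[\cE(Z_1)]=\cE(x)$. Conditioning on the sampler's first step gives $\E_x[v(Z^*)]=v(x)$. Therefore $\Cov_x(\overline W,v(Z^*))=\Delta(x)$, and \eqref{eq:telescope} is the claim.
\end{proof}

\subsection{Proof of Sampling Error with Biased Weights}\label{app:biased}
\biasedweights*
\begin{proof}
Equations \eqref{eq:telescope} and \eqref{eq:cancel} do not use unbiasedness. Fix $A$ and $x$, and put $\overline{\cE}=\frac1M\sum_m\cE(Z_m)$. Apply \eqref{eq:cancel} to $f=v-v(x)$, which satisfies $|f|\le1$ and $\E_x[f(Z^*)]=0$. The left side is within $\epsilon$ of $\E_x[\overline{\cE}f(Z^*)]=\Cov_x(\overline{\cE},v(Z^*))$. The right side is within $\epsilon$ of $\E_x[\cE(Z_1)f(Z_1)]$, which equals $\Delta(x)$ by \eqref{eq:energy}. Thus
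\[
|\Delta(x)|\le2\epsilon+\sqrt{\Var_x(\overline{\cE})\,\Var_x(v(Z^*))}\le2\epsilon+\frac{b-a}{4\sqrt M},
\]
and \eqref{eq:telescope} gives \eqref{eq:biased}.

If $\epsilon\ge1$, then \eqref{eq:biased-original} is trivial. Otherwise $2\log(2/\epsilon)>1$, so $h\ge(b-a)/(2\sqrt M)$ and \eqref{eq:biased-original} follows from \eqref{eq:biased}.
\end{proof}

\subsection{Proof of the Main Theorem}\label{app:main}
\maintheorem*
\begin{proof}
Given $Z_m$, the $K$ summands in \eqref{eq:weights} are independent, lie in $[0,Lb]$, and have mean $\cE(Z_m)\in[a,b]$. The mean is exact because the hypothesis makes $\psmall$ positive wherever $\pref$ is. So Proposition~\ref{pro:identity} applies. The weights $W_1,\dots,W_M$ are i.i.d.\ given $x$, and the law of total variance yields
\[
\Var_x(\overline W)=\frac{\Var_x(\cE(Z_1))+\E_x[\Var_x(W_1\mid Z_1)]}{M}
\le\frac1{4M}\left((b-a)^2+\frac{L^2b^2}{K}\right).
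\]
Since $\Var_x(v(Z^*))\le1/4$, Cauchy--Schwarz bounds the absolute value of each covariance in \eqref{eq:identity} by $(b-a+Lb/\sqrt K)/(4\sqrt M)$. This proves \eqref{eq:main}.

To deduce \eqref{eq:original}, write $\epsilon=uLb/\sqrt K$, so that $g=u(b-a)/\sqrt M$. If $u<1/4$, the second term of \eqref{eq:original} is $4Ie^{-2u^2}>1$ and the bound is trivial. If $u\ge1/4$, its first term is at least
\[
\frac{I(g+\epsilon)}{C}\ge\frac{I}{4C}\left(\frac{b-a}{\sqrt M}+\frac{Lb}{\sqrt K}\right),
\]
which is at least the right side of \eqref{eq:main}.
\end{proof}

\section{An Example for Remark~\ref{rem:gap}}\label{app:example}
This example is not used in the proofs. Lemma~1 of \citet{li2026} compares one guidance step from an arbitrary state $x$ with the target kernel $\pref(z\mid x)\cE(z)/\cE(x)$. Under the hypothesis of Proposition~\ref{pro:biased}, it asserts that the two expectations of any positive $f\le1$ differ by at most $(2\epsilon+h)/(C-\epsilon-h)+\epsilon$.

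Take two binary tokens, $I=2$, exact weights, $b=10^3$, $M=10^4$ and $\epsilon=10^{-2}$. Under the reference model the tokens are independent, the first is uniform, and the second equals $1$ with probability $\eta=1/(1+b^2)$. Give reward $-D$ to the response $00$ and reward $D$ to the other three. Then $C\ge500$ and $h<17$, so the asserted bound is below $0.05$.

From the prefix $0$, the target kernel produces $01$ with probability
\[
\frac{\eta b}{\eta b+(1-\eta)/b}=\frac12 .
\]
The sampler can produce $01$ only if it is among the candidates, which has probability at most $M\eta<0.01$. For $f(01)=1$ and $f(00)=1/2$, the two expectations therefore differ by more than $0.24$.

\end{document}
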